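\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Sol}{\mathcal{P}}
\newcommand{\sO}{\tilde{O}}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\diag}{diag}
\newcommand{\inbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\linewidth}#1\end{minipage}}\end{center}}

\title{Canonical Bases of Univariate Relations:\\ a Faster Algorithm for Many Equations, and Lower Bounds}
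\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the module of vectors $\mat{p}\in\K[x]^{1\times m}$ such that
$\mat{p}\F=\mat{0}\bmod\M$, where $\M\in\K[x]^{n\times n}$ is in Hermite form with
determinant of degree $D$, and $\F\in\K[x]^{m\times n}$ is reduced modulo $\M$.
Neiger and Vu compute its shifted Popov basis in
$\sO(m^{\omega-1}D+n^\omega D/m)$ operations in $\K$, where $\omega$ is a feasible
exponent for matrix multiplication. We give a deterministic algorithm, for any field
and any shift, which uses $\sO((m+w)^{\omega-1}D)$ operations. Here $w<n$ bounds the
number of rows of $\M$ with nonzero entries on both sides of any vertical cut. For
$n>m$ this gains a factor $n/m$ on dense Hermite forms, and a factor $(n/m)^\omega$
on diagonal ones. The algorithm also handles any nonsingular $\M$ and any $\F$, with
$D$ replaced by $m+n$ plus the sum of the column degrees of the input.

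We also prove that the new bound is essentially optimal. Assume that $\K$ is infinite,
that $8\le\max(m,w)\le D$, and that either $m\ge2$ or $\K$ has characteristic zero.
Then every algebraic computation tree which finds the relation basis in Hermite form
makes $\Omega((m+w)^{\omega_0-1}D)$ steps in the worst case, where $\omega_0$ is the
infimum of the feasible exponents over $\K$.
\end{abstract}

\noindent\textbf{Keywords:} relation basis; shifted Popov form; kernel basis;
algebraic computation tree; border rank.

\section{Introduction}
\label{sec:intro}

Throughout, $\K$ is a field and $\K[x]^{m\times n}$ is the set of $m\times n$ matrices
of polynomials in $x$ over $\K$. Costs are numbers of operations in $\K$, zero tests
included.

\paragraph{Univariate relations.}
A nonsingular $\M\in\K[x]^{n\times n}$ and a matrix $\F\in\K[x]^{m\times n}$ define the
\emph{module of relations}
\[
  \Rel(\M,\F)=\{\mat{p}\in\K[x]^{1\times m}\mid \mat{p}\F=\mat{q}\M
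  \text{ for some }\mat{q}\in\K[x]^{1\times n}\}.
\]
It is the solution set of $n$ modular equations in $m$ unknowns. Here are some
instances.
\begin{itemize}
\item For $n=1$ and $\M=[x^D]$, relations are Hermite--Pad\'e approximants. More
generally, a diagonal $\M$ gives each equation its own modulus.
\item For $\M=\diag(\M_1,\ldots,\M_r)$ with $m\times m$ blocks and
$\F=[\mat{I}_m\;\cdots\;\mat{I}_m]$, one obtains the intersection of the row spaces of
the $\M_i$.
\item For $m=1$, the module is the annihilator of an element of the quotient of
$\K[x]^{1\times n}$ by the row space of $\M$. This covers the minimal polynomial of a
vector under a linear map.
\end{itemize}
As these instances show, $n$ can be much larger than $m$.

\paragraph{Canonical bases.}
The module $\Rel(\M,\F)$ is free of rank $m$, and a \emph{relation basis} is an
$m\times m$ matrix whose rows generate it. Given a \emph{shift} $\mat{s}\in\ZZ^m$ and a
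matrix $\mat{P}=[p_{ij}]$ with $m$ columns, we write $\rdeg_{\mat{s}}(\mat{P})$ for the
tuple of the numbers $d_i=\max_j(\deg(p_{ij})+s_j)$. The \emph{$\mat{s}$-leading matrix}
of $\mat{P}$ collects the coefficients of $x^{d_i-s_j}$ in the $p_{ij}$. Unshifted row
and column degrees are written $\rdeg(\mat{P})$ and $\cdeg(\mat{P})$. Tuples are
compared entry by entry, and $|\cdot|$ is the sum of the entries.

\begin{definition}[\cite{BLV99}]
Let $\mat{P}$ be a square matrix in which each diagonal entry is monic and has larger
degree than the other entries of its column. It is in \emph{$\mat{s}$-Popov form} if its
$\mat{s}$-leading matrix is unit lower triangular, and in \emph{Hermite form} if
$\mat{P}$ is upper triangular.
\end{definition}

For each shift there is exactly one relation basis in $\mat{s}$-Popov form. With
$D=\deg(\det(\M))$, the shift $(mD,\ldots,2D,D)$ yields the relation basis in Hermite
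form \cite[Sec.~1 and Cor.~2.4]{NV17}.

\inbox{
\begin{problem}\label{pb} \textsc{Relation basis} \cite{NV17}

\emph{Input:} $\M\in\K[x]^{n\times n}$ nonsingular, $\F\in\K[x]^{m\times n}$,
$\mat{s}\in\ZZ^m$.

\emph{Output:} the basis of $\Rel(\M,\F)$ in $\mat{s}$-Popov form.
\end{problem}}

\paragraph{Relations modulo Hermite forms.}
Let $\omega$ be such that two $k\times k$ matrices over $\K$ can be multiplied in
$O(k^\omega)$ operations, and let $\sO(\cdot)$ hide logarithmic factors. When $\M$ is in
Hermite form and $\cdeg(\F)<\cdeg(\M)$, Neiger and Vu \cite[Thm.~1.2]{NV17} solve
Problem~\ref{pb} in
\begin{equation}\label{eq:old}
  \sO(m^{\omega-1}D+n^\omega D/m)
\end{equation}
operations. Our bound involves the following parameter in place of $n$.

\begin{definition}\label{def:width}
Let $0\le w\le n$. A matrix $\M\in\K[x]^{n\times n}$ has \emph{width at most $w$} if each
row has a \emph{span}, meaning an interval of column indices outside which the row is
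zero, such that for every $j$ at most $w$ rows have both $j$ and $j+1$ in their span.
\end{definition}

As is usual for band matrices, the spans are part of the input. One may take $w=n$ for
any matrix, $w=n-1$ for a triangular one, and $w=0$ for a diagonal one. One may take
$w=b$ for a block diagonal matrix with blocks of size at most $b$, and for an upper
triangular matrix which is zero beyond its first $b$ superdiagonals.

\begin{theorem}\label{thm:main}
Let $\M$ be in Hermite form and of width at most $w$, let $\cdeg(\F)<\cdeg(\M)$, and let
$D=\deg(\det(\M))$. Then Problem~\ref{pb} can be solved deterministically in
\[
  \sO\big((m+w)^{\omega-1}D\big)\;\subseteq\;\sO\big(m^{\omega-1}D+n^{\omega-1}D\big)
\]
operations in $\K$. The same holds if $\M$ is in Popov form for some shift.
\end{theorem}

For $n\le m$ this coincides with \eqref{eq:old}. For $n>m$ it is smaller by a factor of
order at least $n/m$, and of order $(n/m)^\omega$ when $w\in O(m)$. For instance, with
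$m=2$ and $D=n^2$, the cost drops from $\sO(n^{\omega+2})$ to $\sO(n^{\omega+1})$ for a
dense Hermite form, and to $\sO(n^2)$ for a bidiagonal one.

We know of bounds better than \eqref{eq:old} only in special cases. The line of work
started in \cite{BL94,GJV03} reached $\sO(m^{\omega-1}D)$ for diagonal matrices whose
entries split into known linear factors \cite{JNSV16}. Berthomieu, Neiger and Passe
\cite[Props.~3.1 and C.1]{BNP26} recently obtained this cost for diagonal matrices whose
diagonal entries are all equal, by first compressing the columns of $\F$. For arbitrary
diagonal entries, the algorithm of \cite{Nei16} has cost \eqref{eq:old}.
Theorem~\ref{thm:main} gives $\sO(m^{\omega-1}D)$ for all of these.

For dense $\M$, linear algebra over $\K$ costs $\sO(D^\omega\lceil m/D\rceil)$
\cite{JNSV17}, \cite[Prop.~4.4]{NV17}, which is within $\sO((m+n)^{\omega-1}D)$ when
$D\in O(m+n)$. Matrices $x\mat{I}-\mat{A}$ with $\mat{A}$ constant have $D=n$; they are
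treated by means of kernel bases in \cite{NPV24}.

The second term of \eqref{eq:old} comes from an approximation problem of dimension about
$m+n$, in which each of the $n$ orders is raised by about $D/m$. We avoid this step by
ignoring the shift until the end. We solve groups of about $m+w$ equations independently,
discard the unknowns that occur in only one group, and merge the solution modules along
a binary tree. Each merge is one kernel computation in dimension $O(m+w)$, under which
sums of row degrees are subadditive. The resulting $m\times m$ basis is normalized by the
shifted Popov form algorithm of \cite{NV17}.

The tools are the kernel algorithm of \cite{ZLS12,LNVZ22} and partial linearization
\cite{GSSV12}, and the elimination order is that of nested dissection \cite{Geo73}. When
$m+w\ge n$ there is only one group, and the algorithm is a short combination of these
known tools. Theorem~\ref{thm:lower} below shows that, under its assumptions, one cannot
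do substantially better in that case either.

\paragraph{General relation bases.}
The method requires neither a normal form for $\M$ nor a reduced $\F$.

\begin{theorem}\label{thm:general}
Let $\M$ be nonsingular and of width at most $w$, let $\F$ be arbitrary, and let $\Delta$
be the sum of the column degrees of
$\left[\begin{smallmatrix}\F\\ \M\end{smallmatrix}\right]$. Then Problem~\ref{pb} can be
solved deterministically in $\sO((m+w)^{\omega-1}(\Delta+m+n))$ operations in $\K$.
\end{theorem}

\paragraph{Lower bounds.}
A Hermite form displays its determinant, and for bounded $m$ the input has size $O(nD)$.
One might therefore hope for a cost close to $nD$ when $m$ is small. The next result
rules this out, under its assumptions, unless matrix multiplication has exponent $2$. Let
$\omega_0$ be the infimum of the feasible exponents $\omega$ over $\K$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $\K$ be
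infinite, let $0\le w<n$ and $8\le\max(m,w)\le D$, and assume that $m\ge2$ or that $\K$
has characteristic zero. Consider the instances with $\M\in\K[x]^{n\times n}$ in Hermite
form, of width at most $w$ and with $\deg(\det(\M))=D$, and with
$\F\in\K[x]^{m\times n}$ such that $\cdeg(\F)<\cdeg(\M)$. In the model of algebraic
computation trees, any algorithm which returns the relation basis in Hermite form for
all these instances makes at least
\[
  \kappa\,(m+w)^{\omega_0-1}D
\]
steps on one of them.
\end{theorem}

In this range, Theorem~\ref{thm:main} is thus optimal up to logarithmic factors and the
factor $(m+w)^{\omega-\omega_0}$, where $\omega-\omega_0$ can be taken arbitrarily small.
No hardness conjecture is involved. We prove no lower bound for finite fields, for $m=1$
in positive characteristic, or for $m>D$; in the last case, linear algebra over $\K$
is the method of choice.

The closest earlier reduction that we know of is by Giorgi, Jeannerod and Villard
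\cite{GJV03}, from polynomial matrix multiplication to one coefficient of a determinant.
It gives nothing for triangular matrices. Our instances with few unknowns are polynomial
analogues of the layered graphs which reduce triangle problems to hop-bounded shortest
paths \cite{KP23,VXXZ24}. We analyze them with the classical arguments of
\cite{Str73,BS83,Sch81}. For $m=1$ we add a perturbation argument, in the spirit of
B\"urgisser's work on testing the graph of a polynomial \cite{Bur04}.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects the subroutines. Section~\ref{sec:partial} shows how to
solve and merge groups of equations, and Section~\ref{sec:relbas} derives
Theorems~\ref{thm:main} and~\ref{thm:general}. Section~\ref{sec:families} studies three
families of hard instances, from which Section~\ref{sec:lower} obtains
Theorem~\ref{thm:lower}.

\section{Preliminaries on kernel bases and normal forms}
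\label{sec:prelim}

\paragraph{Kernel bases.}
The \emph{kernel} of $\mat{C}\in\K[x]^{a\times b}$ is the module of all
$\mat{v}\in\K[x]^{1\times a}$ with $\mat{v}\mat{C}=\mat{0}$. Bases of modules are always
written as the rows of a matrix.

\begin{theorem}[{\cite{ZLS12}, \cite[Thms.~3.3(iii) and 4.1]{LNVZ22}}]\label{thm:kernel}
Let $\mat{C}\in\K[x]^{a\times b}$ have any rank, with $a,b\le\ell$, and let
$\mat{t}\in\ZZ_{\ge0}^a$ satisfy $\mat{t}\ge\rdeg(\mat{C})$. A basis $\mat{N}$ of the
kernel of $\mat{C}$ with $|\rdeg_{\mat{t}}(\mat{N})|\le|\mat{t}|$ can be computed
deterministically in $\sO(\ell^{\omega-1}(|\mat{t}|+\ell))$ operations.
\end{theorem}

The cost analysis in \cite{LNVZ22} assumes $a\in O(b)$, which we ensure by appending zero
columns. Since $\mat{t}$ is nonnegative, we also have $|\rdeg(\mat{N})|\le|\mat{t}|$.

In Problem~\ref{pb} it is the column degrees that are under control. They are handled by
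a partial linearization similar to that of \cite[Sec.~6]{GSSV12}.

\begin{lemma}\label{lem:columns}
Let $\mat{C}\in\K[x]^{a\times b}$ with $a,b\le\ell$, and let
$\mat{d}\in\ZZ_{\ge0}^b$ satisfy $\mat{d}\ge\cdeg(\mat{C})$. A basis $\mat{N}$ of the
kernel of $\mat{C}$ with $|\rdeg(\mat{N})|\le2(|\mat{d}|+\ell)$ can be computed
deterministically in $\sO(\ell^{\omega-1}(|\mat{d}|+\ell))$ operations.
\end{lemma}
\begin{proof}
Put $\delta=\lfloor|\mat{d}|/\ell\rfloor+1$ and $\alpha_j=\lfloor d_j/\delta\rfloor$, so
that $\sum_j\alpha_j<\ell$. Write the column $j$ of $\mat{C}$ as
$\sum_{0\le i\le\alpha_j}x^{i\delta}\mat{c}_{j,i}$ with $\deg(\mat{c}_{j,i})<\delta$.
Introduce unknown polynomials $r_{j,1},\ldots,r_{j,\alpha_j}$, set
$r_{j,0}=r_{j,\alpha_j+1}=0$, and consider the system
\[
  r_{j,i}=\mat{v}\,\mat{c}_{j,i}+x^\delta r_{j,i+1}
  \qquad(1\le j\le b,\ 0\le i\le\alpha_j).
\]
For any polynomial vector $\mat{v}$, the equations with $i\ge1$ determine unique
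polynomials $r_{j,i}$. By Horner's rule, those with $i=0$ then say that
$\mat{v}\mat{C}=\mat{0}$. So forgetting the $r_{j,i}$ is an isomorphism from the solution
module onto the kernel of $\mat{C}$.

The matrix of this system has fewer than $2\ell$ rows and columns, and degree at most
$\delta$. Apply Theorem~\ref{thm:kernel} with $\mat{t}=(\delta,\ldots,\delta)$, for which
$|\mat{t}|\le2\ell\delta\le2(|\mat{d}|+\ell)$, and delete the columns of the $r_{j,i}$.
\end{proof}

\paragraph{Normal forms.}
We use two results of Neiger and Vu. They state the first one with the generic
determinant bound of $\mat{P}$, which is at most $|\rdeg(\mat{P})|$.

\begin{theorem}[{\cite[Thm.~1.3 and Prop.~4.4]{NV17}}]\label{thm:nv}
There are deterministic algorithms for the following tasks.
\begin{enumerate}
\item[(i)] Given a nonsingular $\mat{P}\in\K[x]^{m\times m}$ and any $\mat{s}\in\ZZ^m$,
find the $\mat{s}$-Popov basis of the row space of $\mat{P}$, in
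$\sO(m^{\omega-1}(|\rdeg(\mat{P})|+m))$ operations.
\item[(ii)] Solve Problem~\ref{pb} for $\M$ in shifted Popov form and
$\cdeg(\F)<\cdeg(\M)$, in $\sO(D^\omega\lceil m/D\rceil)$ operations, where
$D=\deg(\det(\M))>0$.
\end{enumerate}
\end{theorem}

\section{Computing partial solutions}
\label{sec:partial}

In this section, $\M$ is nonsingular and of width at most $w$; in particular its spans are
nonempty. We set
\[
  \mat{G}=\begin{bmatrix}\F\\ \M\end{bmatrix}\in\K[x]^{(m+n)\times n}
  \qquad\text{and}\qquad \mu=m+w .
\]
Sets of indices are used as subscripts to extract subvectors and submatrices.

\subsection{The module of an interval of equations}

Let $J\subseteq\{1,\ldots,n\}$ be an interval. A row of $\M$ is \emph{inside} $J$ if its
span is contained in $J$, and it \emph{crosses} $J$ if its span meets both $J$ and its
complement. Define two disjoint sets of row indices of $\mat{G}$:
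\begin{align*}
  S(J)&=\{1,\ldots,m\}\cup\{m+i\mid\text{row $i$ of $\M$ crosses $J$}\},\\
  T(J)&=\{m+i\mid\text{row $i$ of $\M$ is inside $J$}\}.
\end{align*}
All nonzero rows of $\mat{G}_{*,J}$ have their index in $S(J)\cup T(J)$. The module of
\emph{partial solutions} for $J$ is
\[
  \Sol(J)=\{\mat{v}_{S(J)}\mid \mat{v}\in\K[x]^{1\times(m+n)},\
  \mat{v}\,\mat{G}_{*,J}=\mat{0}\}.
\]
No row crosses the full interval, so that $\Sol(\{1,\ldots,n\})=\Rel(\M,\F)$.

\begin{lemma}\label{lem:interval}
We have $\#S(J)\le m+2w$ and $\#T(J)\le\#J$. Moreover, if
$\mat{v}\,\mat{G}_{*,J}=\mat{0}$ and $\mat{v}_{S(J)}=\mat{0}$, then
$\mat{v}_{T(J)}=\mat{0}$.
\end{lemma}
\begin{proof}
Let $J=\{a,\ldots,b\}$. The span of a crossing row contains $\{a-1,a\}$ or $\{b,b+1\}$, so
there are at most $2w$ such rows. The rows inside $J$ are linearly independent, because
$\M$ is nonsingular, and they vanish outside $J$. Hence $\mat{G}_{T(J),J}$ has full row
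rank, which gives the other two claims.
\end{proof}

The next result says that two partial solutions can be glued whenever they agree on their
common coordinates.

\begin{theorem}\label{thm:glue}
Let the interval $J$ be the disjoint union of intervals $J_1$ and $J_2$. Let
$U=S(J_1)\cup S(J_2)$ and
\[
  \mathcal{G}=\{\mat{z}\in\K[x]^{U}\mid
  \mat{z}_{S(J_1)}\in\Sol(J_1)\text{ and }\mat{z}_{S(J_2)}\in\Sol(J_2)\}.
\]
Then $S(J)\subseteq U$, and $\mat{z}\mapsto\mat{z}_{S(J)}$ is an isomorphism from
$\mathcal{G}$ onto $\Sol(J)$.
\end{theorem}
\begin{proof}
A row which crosses $J$ crosses $J_1$ or $J_2$, and the span of a row which crosses $J_1$
or $J_2$ meets $J$. Thus $S(J)\subseteq U\subseteq S(J)\cup T(J)$. The span of a row inside
one of $J_1,J_2$ does not meet the other, so $U$, $T(J_1)$ and $T(J_2)$ are pairwise
disjoint.

Let $\mat{z}\in\mathcal{G}$. For $i=1,2$, choose $\mat{v}^{(i)}$ in the kernel of
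$\mat{G}_{*,J_i}$ which agrees with $\mat{z}$ on $S(J_i)$. Let $\mat{v}$ be equal to
$\mat{z}$ on $U$, to $\mat{v}^{(i)}$ on $T(J_i)$, and to zero elsewhere. Then $\mat{v}$
agrees with $\mat{v}^{(i)}$ on $S(J_i)\cup T(J_i)$, so $\mat{v}\,\mat{G}_{*,J_i}=\mat{0}$
for both $i$. Therefore $\mat{z}_{S(J)}=\mat{v}_{S(J)}$ belongs to $\Sol(J)$.

If $\mat{z}_{S(J)}=\mat{0}$, then Lemma~\ref{lem:interval} shows that $\mat{v}$ vanishes on
$S(J)\cup T(J)$, hence $\mat{z}=\mat{v}_U=\mat{0}$. So the map is injective. It is onto,
since $\mat{v}_U\in\mathcal{G}$ for every $\mat{v}$ in the kernel of $\mat{G}_{*,J}$.
\end{proof}

\subsection{Fast computation of a basis}

All the projections above are injective, so deleting columns turns bases into bases. The
algorithm therefore needs nothing but kernel computations. We write
$\Delta_J=|\cdeg(\mat{G}_{*,J})|$ and $\Delta=|\cdeg(\mat{G})|$; note that $\mat{G}$ has no
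zero column.

\inbox{
\begin{algorithm}\label{algo:partial} \textsc{PartialSolutions}

\emph{Input:} $\mat{G}$ as above, with the spans of $\M$; an interval
$J\subseteq\{1,\ldots,n\}$.

\emph{Output:} a basis of $\Sol(J)$.
\begin{enumerate}
\item[\textbf{1.}] If $\#J\le\mu$:
  \begin{enumerate}
  \item[\textbf{a.}] $\mat{N}\leftarrow$ kernel basis of $\mat{G}_{S(J)\cup T(J),J}$, by
  Lemma~\ref{lem:columns} with $\ell=3\mu$ and $\mat{d}=\cdeg(\mat{G}_{*,J})$
  \item[\textbf{b.}] Return the columns of $\mat{N}$ indexed by $S(J)$
  \end{enumerate}
\item[\textbf{2.}] Else:
  \begin{enumerate}
  \item[\textbf{a.}] split $J$ into intervals $J_1,J_2$ of sizes $\lfloor\#J/2\rfloor$ and
  $\lceil\#J/2\rceil$; \ $U\leftarrow S(J_1)\cup S(J_2)$
  \item[\textbf{b.}] $\mat{P}_i\leftarrow$ \textsc{PartialSolutions}$(\mat{G},J_i)$, for $i=1,2$
  \item[\textbf{c.}] $\mat{E}_i\leftarrow$ the $0/1$ matrix with
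  $\mat{z}\mat{E}_i=\mat{z}_{S(J_i)}$ for all $\mat{z}\in\K[x]^U$, for $i=1,2$
  \item[\textbf{d.}] $\mat{C}\leftarrow
  \begin{bmatrix}\mat{E}_1&\mat{E}_2\\ \mat{P}_1&\mat{0}\\ \mat{0}&\mat{P}_2\end{bmatrix}$;
  \ $\mat{t}\leftarrow(0,\ldots,0,\rdeg(\mat{P}_1),\rdeg(\mat{P}_2))$
  \item[\textbf{e.}] $\mat{N}\leftarrow$ kernel basis of $\mat{C}$, by
  Theorem~\ref{thm:kernel} with the shift $\mat{t}$
  \item[\textbf{f.}] Return the columns of $\mat{N}$ indexed by $S(J)\subseteq U$
  \end{enumerate}
\end{enumerate}
\end{algorithm}}

\begin{proposition}\label{prop:partial}
Algorithm~\ref{algo:partial} is correct. For $J=\{1,\ldots,n\}$, it uses
$\sO(\mu^{\omega-1}(\Delta+m+n))$ operations in $\K$, and its output $\mat{P}$ satisfies
$|\rdeg(\mat{P})|\le2\Delta+12(m+n)$.
\end{proposition}
\begin{proof}
Consider Step~\textbf{1}. By Lemma~\ref{lem:interval}, the matrix there has at most $3\mu$
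rows and $\mu$ columns, and restriction to $S(J)$ maps its kernel isomorphically onto
$\Sol(J)$. So the output is a basis of $\Sol(J)$. By Lemma~\ref{lem:columns}, its row
degrees sum to at most $2\Delta_J+6\mu$, and the cost is
$\sO(\mu^{\omega-1}(\Delta_J+\mu))$.

Consider Step~\textbf{2}, and assume that $\mat{P}_1$ and $\mat{P}_2$ are correct. A vector
$[\mat{z}\;\;\mat{u}_1\;\;\mat{u}_2]$ is in the kernel of $\mat{C}$ exactly when
$\mat{z}_{S(J_i)}=-\mat{u}_i\mat{P}_i$ for $i=1,2$. Since $\mat{P}_i$ has full row rank,
projection onto $\mat{z}$ is an isomorphism from this kernel onto $\mathcal{G}$. By
Theorem~\ref{thm:glue}, the output $\mat{P}$ is a basis of $\Sol(J)$. Furthermore
$\mat{t}\ge\rdeg(\mat{C})$, so that
\begin{equation}\label{eq:subadd}
  |\rdeg(\mat{P})|\le|\mat{t}|=|\rdeg(\mat{P}_1)|+|\rdeg(\mat{P}_2)|.
\end{equation}
Each $\mat{P}_i$ has at most $\#S(J_i)\le2\mu$ rows. Hence both dimensions of $\mat{C}$ are
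at most $8\mu$, and Step~\textbf{2.e} costs $\sO(\mu^{\omega-1}(|\mat{t}|+\mu))$.

If $n\le\mu$, only Step~\textbf{1} is run, and the claimed bounds follow from
$\mu\le m+n$. Otherwise, every interval $J$ in the recursion has $\#J\ge\mu/2$. By
induction with \eqref{eq:subadd}, the basis computed for $J$ has row degrees summing to at
most $2\Delta_J+12\,\#J$. So the work for $J$, without its recursive calls, is
$\sO(\mu^{\omega-1}(\Delta_J+\#J))$. The intervals at any one depth are disjoint and there
are $O(\log n)$ depths, which gives the total cost.
\end{proof}

\section{Relations modulo nonsingular matrices and Hermite forms}
\label{sec:relbas}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Proposition~\ref{prop:partial}, Algorithm~\ref{algo:partial} on $J=\{1,\ldots,n\}$ finds
a basis $\mat{P}$ of $\Rel(\M,\F)$ within the announced cost. It is a nonsingular
$m\times m$ matrix with $|\rdeg(\mat{P})|\in O(\Delta+m+n)$. Theorem~\ref{thm:nv}(i) then
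gives the $\mat{s}$-Popov basis in $\sO(m^{\omega-1}(\Delta+m+n))$ operations.
\end{proof}

For matrices in normal form, it remains to remove the term $m+n$.

\inbox{
\begin{algorithm}\label{algo:main} \textsc{RelationsByMerging}

\emph{Input:} $\M$ in Hermite or shifted Popov form, of width at most $w$; $\F$ with
$\cdeg(\F)<\cdeg(\M)$; $\mat{s}\in\ZZ^m$.

\emph{Output:} the $\mat{s}$-Popov basis of $\Rel(\M,\F)$.
\begin{enumerate}
\item[\textbf{1.}] $D\leftarrow|\cdeg(\M)|$; if $D=0$, return $\mat{I}_m$
\item[\textbf{2.}] For all $j$ such that the column $j$ of $\M$ has degree $0$, delete the
row $j$ and the column $j$ of $\M$, and the column $j$ of $\F$
\item[\textbf{3.}] If $D\le m$, return the basis given by Theorem~\ref{thm:nv}(ii)
\item[\textbf{4.}] Else, return the basis given by Theorem~\ref{thm:general}
\end{enumerate}
\end{algorithm}}

\begin{proposition}\label{prop:main}
Algorithm~\ref{algo:main} is correct and uses $\sO((m+w)^{\omega-1}D)$ operations in $\K$,
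where $D=|\cdeg(\M)|=\deg(\det(\M))$.
\end{proposition}
\begin{proof}
If $D=0$ then $\M=\mat{I}_n$, and every vector is a relation. Step~\textbf{2} is the
reduction of \cite[Cor.~2.6]{NV17}. A column $j$ of degree $0$ is the $j$th column of the
identity, and the column $j$ of $\F$ is then zero. So the $j$th equation of
$\mat{p}\F=\mat{q}\M$ reads $q_j=0$, and the deletion does not change the relations. It also
preserves $D$ and the form of $\M$. Restricting the spans to the remaining columns shows that
the width is still at most $w$. The new dimension $n'$ is at most $D$, and we may replace $w$
by $\min(w,n')$.

Step~\textbf{3} costs $\sO(mD^{\omega-1})\subseteq\sO(m^{\omega-1}D)$. In Step~\textbf{4} we
have $\Delta=D$ and $m+n'\le2D$, so the cost is $\sO((m+w)^{\omega-1}D)$.
\end{proof}

This proves Theorem~\ref{thm:main}.

\section{Lower bounds in specific cases}
\label{sec:families}

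From now on $\K$ is infinite, $\M$ is in Hermite form, $\cdeg(\F)<\cdeg(\M)$, and the
requested output is the relation basis in Hermite form.

\subsection{From computation trees to tensors}

An algorithm is modeled by an algebraic computation tree \cite[Chap.~4]{BCS97}. The tree may
depend on the \emph{discrete data}: the dimensions, and the column degrees and spans of $\M$.
Its inputs are the coefficients of $\M$ and $\F$. A \emph{step} is either an operation
$+,-,\times,/$ or a branching on whether an operand is zero. Operands and output coefficients
are inputs, constants from $\K$, or results of earlier steps. The tree must not divide by
zero on a valid instance.

A \emph{family} is a set of instances with the same discrete data, whose coefficients are
affine functions of a parameter $z$ ranging over $\K^\nu$. Its \emph{generic run} is the run
of the tree over $\K(z)$, with $z$ a tuple of indeterminates. The next two lemmas are
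standard; we prove them in the form that we need.

\begin{lemma}\label{lem:generic}
Suppose that a tree solves each instance of a family in at most $L$ steps. Then the generic
run has at most $L$ steps and no division by zero, and there is a nonzero $\Phi\in\K[z]$ with
the following properties.
\begin{enumerate}
\item[(i)] If $\Phi(z^0)\ne0$, then the values of the generic run are defined at $z^0$, its
divisors do not vanish at $z^0$, and the run on $z^0$ is its specialization.
\item[(ii)] $\Phi$ is obtained from constants and from the inputs used as operands in the
generic run, by additions, subtractions and at most $3L$ multiplications.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider an initial segment of the generic run without division by zero. Represent each value
by a numerator and a denominator, starting with denominator $1$ for inputs and constants, and
using the rules for fractions without simplifying. Let $\Phi$ be the product of the
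numerators of all divisors and of all tested values that are nonzero in $\K(z)$. Every
denominator is a product of numerators of divisors, so (i) holds for this segment. Each step
needs at most three multiplications, including the update of $\Phi$, which gives (ii).

As $\K$ is infinite, some instance of the family follows this segment. So the segment has at
most $L$ steps, and the next step is not a division by zero.
\end{proof}

In particular, if a coefficient of the correct output equals a polynomial $f(z)$ on a
nonempty Zariski open set, then the generic run outputs $f$.

Let now the variables be split into three groups $z=(z_1,z_2,z_3)$. For a power series $f$
and $I\subseteq\{1,2,3\}$, let $f_I$ be the part of $f$ which has degree $1$ in $z_i$ for
$i\in I$, and degree $0$ in the other groups. We call $f_{\{1,2,3\}}$ the \emph{trilinear
part} of $f$.

The \emph{rank} of a trilinear form $\theta$ is the least number of products of three linear
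forms, one in each group, whose sum is $\theta$. Its \emph{border rank} is at most $r$ if,
for some trilinear form $\theta'$ over $\K[\eta]$, the form $\theta+\eta\theta'$ has rank at
most $r$ over $\K(\eta)$. After clearing denominators, this is the definition in
\cite[Chap.~15]{BCS97}. Bilinear maps are identified with trilinear forms as usual.
Composing with linear maps does not increase the border rank.

\begin{lemma}[after \cite{Str73,BS83}]\label{lem:rank}
Over any field, consider power series obtained from the variables and constants by linear
combinations and by at most $L$ products or quotients, each divisor having a nonzero constant
term. Then their parts $f_{\{1,2\}}$ all lie in the span of $2L$ products of a linear form in
$z_1$ by a linear form in $z_2$, and each of their trilinear parts has rank at most $6L$.
\end{lemma}
\begin{proof}
Each product or quotient gives an identity $e=fg$. The new series is $e$ for a product; it is
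$f$ for a quotient, and then $g_\emptyset\neq0$. For nonempty $I$,
\[
  e_I-f_Ig_\emptyset-f_\emptyset g_I=\sum_{\emptyset\ne H\subsetneq I}f_H\,g_{I\setminus H}.
\]
If $\#I=2$, the right-hand side consists of two products of linear forms. Let $V_I$ be the span
of these at most $2L$ products. By induction, $V_I$ contains the part of index $I$ of every
computed series.

If $I=\{1,2,3\}$, the right-hand side thus lies in the space $W$ spanned by the products of a
linear form in $z_i$ by an element of $V_{I\setminus\{i\}}$, for $i=1,2,3$. By induction, $W$
contains all trilinear parts. Collecting terms along the generators of the three spaces
$V_{I\setminus\{i\}}$ writes any element of $W$ as a sum of at most $6L$ products of three
linear forms.
\end{proof}

We fix some notation for the rest of this section. Let $k,d\ge1$, let $N=2kd$, and let
$\lambda_1,\ldots,\lambda_N\in\K$ be distinct and nonzero. Put
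\[
  y=x^{2d},\qquad \mat{u}=[y^{k-1}\;\cdots\;y\;\;1],\qquad
  \Lambda=(x-\lambda_1)\cdots(x-\lambda_N).
\]
Let $\mat{A},\mat{B}$ be $k\times k$ matrices of degree less than $d$, and let $\mat{c}$ be a
$k\times1$ vector of degree less than $N$. Their coefficients are the groups $z_1,z_2,z_3$. We
set
\[
  h=\mat{u}\mat{A}\mat{B}\mat{c}\qquad\text{and}\qquad h_i(z)=h(\lambda_i)\quad(1\le i\le N),
\]
so that each $h_i$ is a trilinear form. Finally, $\mat{Z}_r$ is the $r\times r$ matrix with ones
on the first superdiagonal and zeros elsewhere.

\begin{lemma}\label{lem:tensor}
The bilinear map $(\mat{A},\mat{B})\mapsto\mat{A}\mat{B}$ has border rank at least
$dk^{\omega_0}$. So does the form $\gamma_1h_1+\cdots+\gamma_Nh_N$, for any nonzero
$\gamma_1,\ldots,\gamma_N\in\K$.
\end{lemma}
\begin{proof}
Composed with interpolation and evaluation at $d$ points, this map computes $d$ independent
products of $k\times k$ matrices over $\K$. Let $r$ be the border rank of this direct sum.
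Counting independent outputs gives $r\ge dk^2$, which settles the case $k=1$ and shows that
$r>d$ otherwise. For $r>d$, Sch\"onhage's asymptotic sum inequality \cite{Sch81},
\cite[Chap.~15]{BCS97} states that $dk^{\omega_0}\le r$.

The entries of the vectors $\gamma_i\mat{c}(\lambda_i)$ are coordinates on the space of all
$\mat{c}$. In these coordinates, $\sum_i\gamma_ih_i$ is the tensor of the bilinear map sending
$(\mat{A},\mat{B})$ to the values of $\mat{u}\mat{A}\mat{B}$ at $\lambda_1,\ldots,\lambda_N$.
These values determine $\mat{u}\mat{A}\mat{B}$ linearly, as its degree is less than $N$. Since
$\deg(\mat{A}\mat{B})<2d$, each coefficient of $\mat{A}\mat{B}$ is a coefficient of
$\mat{u}\mat{A}\mat{B}$. The second claim thus follows from the first.
\end{proof}

\subsection{When there is a single equation}

The first family consists of Hermite--Pad\'e problems. It packs into one column the classical
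reduction of multiplication to inversion \cite[Chap.~16]{BCS97}. Let
$\mat{v}=[1\;\;y\;\cdots\;y^{2k-1}]^{\mathsf T}$ and
\begin{equation}\label{eq:family1}
  \M=[y^{2k}],\qquad
  \F=\begin{bmatrix}\mat{I}_k&-\mat{A}&\mat{0}\\ \mat{0}&\mat{I}_k&-\mat{B}\\
  \mat{0}&\mat{0}&\mat{I}_k\end{bmatrix}
  \begin{bmatrix}\mat{0}\\ \mat{v}\end{bmatrix}\in\K[x]^{3k\times1}.
\end{equation}
The coefficients of $\F$ are affine in $(z_1,z_2)$, and $\deg(\F)<4kd=\deg(\M)$.

\begin{proposition}\label{prop:one-equation}
If a tree solves the family \eqref{eq:family1}, for which $(m,n,D)=(3k,1,4kd)$, in at most $L$
steps, then $L\ge dk^{\omega_0}/2$.
\end{proposition}
\begin{proof}
The rows of $y\mat{I}_{2k}-\mat{Z}_{2k}$ belong to $\Rel(\M,\mat{v})$. Their span over $\K[x]$
has codimension $4kd$ over $\K$, the degree of the determinant \cite[Lem.~2.3]{NV17}. So does
$\Rel(\M,\mat{v})$, because $\mat{v}$ has an entry $1$. Hence these rows form a basis of
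$\Rel(\M,\mat{v})$. Inverting the square matrix in \eqref{eq:family1}, we see that
\[
  \begin{bmatrix}\mat{I}_k&\mat{0}\\ \mat{0}&y\mat{I}_{2k}-\mat{Z}_{2k}\end{bmatrix}
  \begin{bmatrix}\mat{I}_k&\mat{A}&\mat{A}\mat{B}\\ \mat{0}&\mat{I}_k&\mat{B}\\
  \mat{0}&\mat{0}&\mat{I}_k\end{bmatrix}
\]
is a basis of $\Rel(\M,\F)$. It is upper triangular with diagonal $(1,\ldots,1,y,\ldots,y)$,
and its first $k$ rows $[\mat{I}_k\;\;\mat{A}\;\;\mat{A}\mat{B}]$ have degree less than
$\deg(y)$. Reducing the last $2k$ rows among themselves therefore gives the Hermite form, which
has the same first $k$ rows.

So the generic run outputs all coefficients of $\mat{A}\mat{B}$. Choose $z^0$ with
$\Phi(z^0)\neq0$ in Lemma~\ref{lem:generic}, replace $z$ by $z^0+z$, and expand all values as
power series. This translation does not change the bilinear part of $\mat{A}\mat{B}$. By
Lemma~\ref{lem:rank}, the map $(\mat{A},\mat{B})\mapsto\mat{A}\mat{B}$ has rank at most $2L$, and
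we conclude by Lemma~\ref{lem:tensor}.
\end{proof}

\subsection{When there are two unknowns}

For small $m$, the output is too short to contain a matrix product. We make it contain the forms
$h_i$ instead. Consider the matrix
\begin{equation}\label{eq:hard}
  \M=\begin{bmatrix}
    y\mat{I}_k-\mat{Z}_k&-\mat{A}&\mat{0}&\mat{0}\\
    \mat{0}&y\mat{I}_k&-\mat{B}&\mat{0}\\
    \mat{0}&\mat{0}&y\mat{I}_k&-\mat{c}\\
    \mat{0}&\mat{0}&\mat{0}&\Lambda
  \end{bmatrix}.
\end{equation}
For every $z$ it is in Hermite form, with $n=3k+1$ and $D=8kd$.

\begin{lemma}\label{lem:membership}
Let $p,r\in\K[x]$. If $p=y^{k+2}p'$ for a polynomial $p'$ such that $\Lambda$ divides $r+p'h$,
then $[p\;\;0\;\cdots\;0\;\;r]$ is in the row space of $\M$. The converse holds when the last row
of $\mat{A}(0)\mat{B}(0)$ is nonzero.
\end{lemma}
\begin{proof}
We have $\mat{u}(y\mat{I}_k-\mat{Z}_k)=[y^k\;\;0\;\cdots\;0]$. Put $p'=p/y^{k+2}\in\K(x)$. Solving
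block by block, the unique solution over $\K(x)$ of $\mat{q}\M=[p\;\;0\;\cdots\;0\;\;r]$ is
\[
  \mat{q}=\big[\;y^2p'\,\mat{u}\quad yp'\,\mat{u}\mat{A}\quad p'\,\mat{u}\mat{A}\mat{B}\quad
  (r+p'h)/\Lambda\;\big].
\]
This proves the first claim. Conversely, suppose that $\mat{q}$ is polynomial. The constant term
of $\mat{u}\mat{A}\mat{B}$ is the last row of $\mat{A}(0)\mat{B}(0)$. If it is nonzero, the third
block shows that $p'$ has no pole at $0$, so $p'$ is a polynomial. The last entry then gives the
divisibility.
\end{proof}

\begin{proposition}\label{prop:two}
Let $\M$ be as in \eqref{eq:hard}, and let $\F$ consist of the first and last rows of
$\mat{I}_{3k+1}$. If a tree solves this family in at most $L$ steps, then
$L\ge dk^{\omega_0}/6$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:membership}, on a nonempty Zariski open set the output is
\[
  \begin{bmatrix}y^{k+2}&-\bar h\\ 0&\Lambda\end{bmatrix},
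\]
where $\bar h$ is the remainder of $h$ modulo $\Lambda$. Since $\bar h(\lambda_i)=h_i$, the form
$h_1+\cdots+h_N$ is a linear combination of outputs of the generic run. Translate by a point where
$\Phi$ does not vanish, which leaves the trilinear part of this form unchanged. By
Lemma~\ref{lem:rank} the form has rank at most $6L$, and Lemma~\ref{lem:tensor} applies.
\end{proof}

\subsection{When there is one unknown}

For $m=1$ the output divides $\det(\M)$, which does not depend on $z$. So the lower bound has to
come from the tests made by the algorithm. We add parameters $t=(t_1,\ldots,t_N)$. Let $g$ be the
polynomial of degree less than $N$ such that $y^{k+2}g$ takes the value $-t_i$ at $\lambda_i$ for
all $i$. It exists because the $\lambda_i$ are distinct and nonzero, and its coefficients are
linear in $t$.

\begin{proposition}\label{prop:one}
Assume that $\K$ has characteristic zero. Let $\M$ be as in \eqref{eq:hard} and let
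$\F=[1\;\;0\;\cdots\;0\;\;g]$. If a tree solves this family, with parameter $(z,t)$, in at most $L$
steps, then $L\ge dk^{\omega_0}/90$.
\end{proposition}
\begin{proof}
Let $\Phi(z,t)$ be given by Lemma~\ref{lem:generic}. We first show that each $t_i-h_i(z)$ divides
$\Phi$. The polynomial $y^{k+2}g+h$ takes the value $h_i(z)-t_i$ at $\lambda_i$. By
Lemma~\ref{lem:membership} with $r=pg$, the output is $y^{k+2}\Lambda$ on a nonempty Zariski open
set. Hence this is the output of the generic run, and of every run with $\Phi(z,t)\ne0$. If
$t_i=h_i(z)$, the same lemma shows that $y^{k+2}\Lambda/(x-\lambda_i)$ is a relation, so the output
is different and $\Phi(z,t)=0$. Since $\K$ is infinite, the divisibility follows.

The form $h_1$ involves each of the $k^2d$ coefficients of $\mat{B}$, because $\lambda_1\neq0$.
Therefore $\Phi$ involves them all. An input involves at most one of them, and a step has at most
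two operands. By Lemma~\ref{lem:generic}(ii) we get $k^2d\le2L$, that is,
\begin{equation}\label{eq:read}
  kN\le4L .
\end{equation}

Write $\mat{h}(z)=(h_1(z),\ldots,h_N(z))$ and $\Psi(z,\tau)=\Phi(z,\mat{h}(z)+\tau)$, with new
variables $\tau=(\tau_1,\ldots,\tau_N)$. Among the homogeneous components of $\Psi$ with respect to
$\tau$, let $\Psi_e$ be the nonzero one of least degree $e$. Each $\tau_i$ divides $\Psi$, hence
$\Psi_e$. In characteristic zero, it follows that no derivative $\partial\Psi_e/\partial\tau_i$ is
the zero polynomial. We can thus choose a point $(z^0,\sigma)$ over $\K$ such that
\[
  \gamma_i=\frac{\partial\Psi_e}{\partial\tau_i}(z^0,\sigma)\ne0\qquad(1\le i\le N).
\]

Over $\K(\eta)$, consider the polynomial
\[
  \Theta(z)=\Phi\big(z^0+\eta z,\;\mat{h}(z^0+\eta z)-\eta^3\mat{h}(z)+\eta^3\sigma\big).
\]
By the definitions of $\Psi$ and $e$, there is $R\in\K[\eta,z]$ such that
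\[
  \Theta(z)=\Psi\big(z^0+\eta z,\;\eta^3(\sigma-\mat{h}(z))\big)
  =\eta^{3e}\big(\Psi_e(z^0,\sigma-\mat{h}(z))+\eta R\big).
\]
Expand $\Psi_e(z^0,\cdot)$ around $\sigma$. As the $h_i$ are trilinear, only the terms of order one
contribute to the trilinear part. So the trilinear part of $-\eta^{-3e}\Theta$ is
$\sum_i\gamma_ih_i+\eta\theta'$, for some trilinear form $\theta'$ over $\K[\eta]$.

It remains to count the products needed for $\Theta$. Let $\mat{A}^0,\mat{B}^0,\mat{c}^0$
correspond to $z^0$. The cubic terms cancel in $h_i(z^0+\eta z)-\eta^3h_i(z)$. What is left is an
affine function of $z$, plus $\eta^2$ times the value at $\lambda_i$ of
\[
  (\mat{u}\mat{A}^0\mat{B})\,\mat{c}+(\mat{u}\mat{A}\mat{B}^0)\,\mat{c}
  +(\mat{u}\mat{A})(\mat{B}\mat{c}^0).
\]
This value is a sum of $3k$ products of two linear forms. By Lemma~\ref{lem:generic}(ii) and
\eqref{eq:read}, $\Theta$ is thus obtained by linear combinations over $\K(\eta)$ and at most
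$3kN+3L\le15L$ products. By Lemma~\ref{lem:rank}, its trilinear part has rank at most $90L$ over
$\K(\eta)$. Hence $\sum_i\gamma_ih_i$ has border rank at most $90L$, and Lemma~\ref{lem:tensor}
concludes.
\end{proof}

\section{Lower bound for relations modulo Hermite forms}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A family with parameters $m_0\le m$, $n_0\le n$ and $D_0\le D$ can be padded to one with parameters
$(m,n,D)$. First multiply the last columns of $\M$ and $\F$ by $x^{D-D_0}$, which does not change
the relations. Then replace $\M$ by $\diag(\M,\mat{I}_{n-n_0})$, and append zero rows and columns to
$\F$. The new $\M$ is in Hermite form and has width at most $n_0-1$, and
$\cdeg(\F)<\cdeg(\M)$ still holds. The output $\mat{P}$ becomes $\diag(\mat{P},\mat{I}_{m-m_0})$.
Padding uses no step, so a tree for the padded family yields a tree for the original one with the
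same number of steps.

Let $\rho=\max(m,w)$, $k=\lfloor\rho/8\rfloor$ and $d=\lfloor D/(8k)\rfloor$. From
$8\le\rho\le D$ we get $k,d\ge1$ and
\[
  k\ge\rho/16\ge(m+w)/32,\qquad D/16\le kd\le D/8 .
\]
If $\rho=m$, we pad the family of Proposition~\ref{prop:one-equation}, which has $m_0=3k\le m$,
$n_0=1$ and $D_0=4kd\le D$. Otherwise $\rho=w$, and we pad the family of
Proposition~\ref{prop:two} if $m\ge2$, and that of Proposition~\ref{prop:one} if $m=1$. These have
$n_0=3k+1\le w<n$ and $D_0=8kd\le D$. In all cases the width is at most $w$. Since
$\omega_0\le3$, the worst-case number of steps is at least
\[
  \frac{dk^{\omega_0}}{90}\;\ge\;\frac1{90}\cdot\frac{D}{16}\cdot
  \Big(\frac{m+w}{32}\Big)^{\omega_0-1}\;\ge\;\frac{(m+w)^{\omega_0-1}D}{90\cdot2^{14}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS83} W.~Baur and V.~Strassen. The complexity of partial derivatives.
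\emph{Theoret. Comput. Sci.} 22 (1983), 317--330.

\bibitem{BL94} B.~Beckermann and G.~Labahn. A uniform approach for the fast computation of
matrix-type Pad\'e approximants. \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 804--823.

\bibitem{BLV99} B.~Beckermann, G.~Labahn, and G.~Villard. Shifted normal forms of polynomial
matrices. In \emph{ISSAC 1999}, 189--196.

\bibitem{BNP26} J.~Berthomieu, V.~Neiger, and H.~Passe. Computing submatrices of the Hermite
normal form of a structured polynomial matrix. In \emph{ISSAC 2026}. arXiv:2602.08027.

\bibitem{Bur04} P.~B\"urgisser. The complexity of factors of multivariate polynomials.
\emph{Found. Comput. Math.} 4 (2004), 369--396.

\bibitem{BCS97} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity
Theory}. Springer, 1997.

\bibitem{Geo73} A.~George. Nested dissection of a regular finite element mesh.
\emph{SIAM J. Numer. Anal.} 10 (1973), 345--363.

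\bibitem{GJV03} P.~Giorgi, C.-P. Jeannerod, and G.~Villard. On the complexity of polynomial
matrix computations. In \emph{ISSAC 2003}, 135--142.

\bibitem{GSSV12} S.~Gupta, S.~Sarkar, A.~Storjohann, and J.~Valeriote. Triangular $x$-basis
decompositions and derandomization of linear algebra algorithms over $K[x]$.
\emph{J. Symbolic Comput.} 47 (2012), 422--453.

\bibitem{JNSV16} C.-P. Jeannerod, V.~Neiger, \'E.~Schost, and G.~Villard. Fast computation of
minimal interpolation bases in Popov form for arbitrary shifts. In \emph{ISSAC 2016}, 295--302.

\bibitem{JNSV17} C.-P. Jeannerod, V.~Neiger, \'E.~Schost, and G.~Villard. Computing minimal
interpolation bases. \emph{J. Symbolic Comput.} 83 (2017), 272--314.

\bibitem{KP23} T.~Kociumaka and A.~Polak. Bellman--Ford is optimal for shortest hop-bounded paths.
In \emph{ESA 2023}. arXiv:2211.07325.

\bibitem{LNVZ22} G.~Labahn, V.~Neiger, T.~X. Vu, and W.~Zhou. Rank-sensitive computation of the
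rank profile of a polynomial matrix. In \emph{ISSAC 2022}. arXiv:2202.09329.

\bibitem{Nei16} V.~Neiger. Fast computation of shifted Popov forms of polynomial matrices via
systems of modular polynomial equations. In \emph{ISSAC 2016}. arXiv:1602.00710.

\bibitem{NPV24} V.~Neiger, C.~Pernet, and G.~Villard. Computing Krylov iterates in the time of
matrix multiplication. In \emph{ISSAC 2024}. arXiv:2402.07345.

\bibitem{NV17} V.~Neiger and T.~X. Vu. Computing canonical bases of modules of univariate
relations. In \emph{ISSAC 2017}. arXiv:1705.10649.

\bibitem{Sch81} A.~Sch\"onhage. Partial and total matrix multiplication.
\emph{SIAM J. Comput.} 10 (1981), 434--455.

\bibitem{Str73} V.~Strassen. Vermeidung von Divisionen.
\emph{J. Reine Angew. Math.} 264 (1973), 184--202.

\bibitem{VXXZ24} V.~Vassilevska Williams, Z.~Xi, Y.~Xu, and U.~Zwick. All-hops shortest paths.
arXiv:2410.23617, 2024.

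\bibitem{ZLS12} W.~Zhou, G.~Labahn, and A.~Storjohann. Computing minimal nullspace bases.
In \emph{ISSAC 2012}, 366--373.

\end{thebibliography}

\end{document}
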